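\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\mathcal L_a}
\newcommand{\Ls}{\mathcal L_s}
\newcommand{\Pt}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ren}{R}
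\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\tr}{tr}

\title[Li--Yau Bounds for Underdamped Langevin Dynamics]{Space-Time Entropy--Energy Inequality and Li--Yau Heat Kernel Bounds for Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the smoothing of a point mass by underdamped Langevin dynamics can be quantified with no upper bound on the force or on the Hessian of the potential. For every smooth potential $U\ge0$ on $\RR^d$, friction $\gamma$ and time $T$ such that $\nabla^2U\succeq-T^{-2}\Id$ and $\gamma T\le1$, we prove upper and lower bounds of Li--Yau type for the transition density, in terms of the volume of an energy ball, together with a Harnack inequality. The constants depend on the dimension alone.

The proof rests on a dimensional counterpart of the space-time logarithmic Sobolev inequality of Li and Lu, which we obtain from compensated integrability and the virial identity. The resulting exponents are not those of Kolmogorov's kernel. The upper bound contains the factor $(\gamma T)^{-3d/2}$, and this power is optimal. For $d\ge2$, over $1$-strongly convex potentials with unit friction and bounded initial energy, the worst-case small-time exponent lies between $(5d-1)/2$ and $5d/2$, and hence exceeds the hypoelliptic value $2d$.
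\end{abstract}

\maketitle

\section{Introduction}

Hypercontractivity improves the integrability of a density that already lies in some $L^p$ with $p>1$. A pointwise bound on the transition kernel is a dimensional form of smoothing that also applies to point masses. Since the work of Nash \cite{Nash}, such bounds have been derived from inequalities of Sobolev type. One of these is the entropy--energy inequality of Stam \cite{Stam},
\begin{equation}\label{eq:stam}
\int h\log h\le\frac d2\log\Bigl(\frac1{2\pi\e d}\int\frac{|\nabla h|^2}{h}\Bigr)
\end{equation}
for probability densities $h$ on $\RR^d$, which is the dimensional form of the Gaussian logarithmic Sobolev inequality (LSI); see \cite{DS,BGL} for the passage from such inequalities to kernel bounds. On a Riemannian manifold, P.~Li and Yau \cite{LY} showed that a \emph{lower} curvature bound is all that is needed: the heat kernel is then bounded above and below by Gaussians divided by the volume of a ball.

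This paper asks whether a one-sided curvature bound has the same effect on the underdamped Langevin dynamics
\begin{equation}\label{eq:sde}
\ud X_t=V_t\ud t,\qquad \ud V_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t .
\end{equation}
We write $z=(x,v)$ and $H(z)=U(x)+|v|^2/2$, and we denote by $k_t(z,z')$ the transition density with respect to Lebesgue measure. There is reason for doubt. A convex potential may approximate the hard wall of a chaotic billiard, and it may focus nearby trajectories or separate them arbitrarily fast. There is thus no time scale, uniform in $U$, on which \eqref{eq:sde} is a perturbation of free motion.

The evidence in favor comes from recent work on hypocoercivity. For convex $U$ whose Gibbs measure satisfies an LSI with constant $\rho$, Lu \cite{Lu} proved entropy decay at rate of order $\sqrt\rho$. B.~Li and Lu \cite{LL} then established a space-time LSI for controlled kinetic paths and deduced hypercontractivity on the time scale $\rho^{-1/2}$. Their space-time HWI inequality \cite{LL2} covers semiconvex potentials. No upper Hessian bound enters the constants in these results. However, they are dimension-free estimates for initial laws of finite entropy, and they give no bound on $k_t$.

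Kernel estimates for kinetic equations have a large literature. It includes two-sided bounds by parametrix and perturbation methods \cite{DM,CMPZ,RZ}, global hypoelliptic estimates \cite{HN}, quantitative positivity at small noise \cite{EHL}, and the kinetic De Giorgi--Nash theory, with or without boundaries \cite{GIMV,DN,HLW,CM}. Harnack inequalities have also been obtained by coupling \cite{GW,ACZ,HaN}. To our knowledge, whenever a force or a curved wall is present in these works, the constants depend on its size or its regularity. We show that neither is needed.

\subsection*{Main results}
Throughout, $C$ and $c$ are positive universal constants, which may change from line to line, and $C_d$ and $c_d$ depend only on $d$. Our hypothesis ties the potential and the friction to a time $T>0$.

\begin{assumption}\label{ass}
$U\in C^\infty(\RR^d)$, $U\ge0$, $\nabla^2U\succeq-T^{-2}\Id$, and $0<\gamma T\le1$.
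\end{assumption}

No confinement or growth condition is imposed. Given a center $x_0\in\RR^d$, we replace the Riemannian ball by the \emph{energy ball}
\begin{equation}\label{eq:ball}
\cB_T(x_0,E)=\{z\in\RR^{2d}:\cE_T(z)\le E\},\qquad \cE_T(z)=H(z)+\frac{|x-x_0|^2}{2T^2}.
\end{equation}
Under Assumption~\ref{ass}, $\cE_T$ is convex and these sets are compact. We write $|\cdot|$ for their volume.

\medskip
\noindent(1) \textbf{Space-time entropy--energy inequality.}
Let $\La=v\cdot\nabla_x-\nabla U\cdot\nabla_v$. As in \cite{LL}, we consider paths of probability densities that follow the Hamiltonian flow up to an extra acceleration $A$:
\begin{equation}\label{eq:path}
(\partial_t+\La)f+\divg_v(fA)=0 .
\end{equation}
Our densities are taken with respect to Lebesgue measure, and $\av{\cdot}_t$ denotes the mean under $f_t$. For potentials as in Assumption~\ref{ass} and regular paths (Definition~\ref{def:path}), Theorem~\ref{thm:st} gives
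\begin{equation}\label{eq:intro-st}
\frac1T\int_0^T\av{\log f}_t\ud t+\log|\cB_T(x_0,M)|
\le\frac{3d}2\log\Bigl(\frac{CM}{d^2T}\int_0^T\av{|\nabla_v\log f|^2}_t\ud t\Bigr),
\end{equation}
where $M=T^{-1}\int_0^T\av{\cE_T+T^2|A|^2}_t\ud t$. The space-time LSI of \cite{LL} bounds the entropy linearly by the velocity Fisher information and the action. In \eqref{eq:intro-st} both appear inside a logarithm, and this is what allows us to reach point masses.

The proof applies Serre's compensated integrability argument \cite{Serre} to the mass-momentum tensor of the path. The divergence of this tensor contains $\nabla U$, on which we have no bound. We therefore adapt the target of the transport map to a sublevel set of the energy and add the virial identity. After this, the force appears only through $\nabla U(x)\cdot(y-x)$, which semiconvexity bounds from above. The pairing of the kinetic stress with the Jacobian of a Brenier map is also the key step in \cite{Lu,LL,LL2}, and the factor $3$ in \eqref{eq:intro-st} has the same origin as the one in front of the conditional velocity entropy in \cite{LL2}. Here we use a single Brenier map on space-time, so no Wasserstein distance has to be differentiated.

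\medskip
\noindent(2) \textbf{Heat kernel bounds.}
Under Assumption~\ref{ass}, let $E\ge d\gamma T$ and $z\in\cB_T(x_0,E)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for every $z'\in\RR^{2d}$,
\begin{equation}\label{eq:intro-two}
(2d)^{-Cd}\exp\Bigl(-C\,\frac{E+\cE_T(z')}{\gamma T}\Bigr)
\le|\cB_T(x_0,2E)|\,k_T(z,z')
\le\Bigl(\frac{CE}{d\gamma T}\Bigr)^{\frac{3d}2}\exp\Bigl(-\frac{(\cE_T(z')-CE)_+}{C\gamma T}\Bigr).
\end{equation}
If $H(z)\le d\gamma T$, we may take $x_0=x$ and $E=d\gamma T$. The two sides then have the same form:
\[
\frac{(2d)^{-Cd}}{|\cB_T(x,2d\gamma T)|}\,\e^{-C\cE_T(z')/(\gamma T)}\le k_T(z,z')\le\frac{C^d}{|\cB_T(x,2d\gamma T)|}\,\e^{-c\,\cE_T(z')/(\gamma T)} .
\]
In this sense, a particle released at low energy is distributed at time $T$ like a Gibbs state at temperature $\gamma T$, tied to its starting point by a spring of stiffness $T^{-2}$. For $U=0$ the volume is a multiple of $(\gamma T^2)^d$, which is Kolmogorov's scaling.

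The upper bound follows by applying a weighted form of \eqref{eq:intro-st} to the forward/backward interpolation of \cite{LL}. For the lower bound, we steer the process into a harmonic trap, where it equilibrates by the upper bound and the R\'enyi decay estimate of \cite{LL}.

\medskip
\noindent(3) \textbf{Harnack inequality and relaxation from a point.}
Let $\Pt^*_t\psi(z)=\int k_t(z,z')\psi(z')\ud z'$. There is a universal $\eps\in(0,1)$ such that, under Assumption~\ref{ass}, for all measurable $\psi\ge0$ and all $z,z'$,
\begin{equation}\label{eq:harnack}
\Pt^*_{\eps T}\psi(z)\le(2d)^{Cd}\exp\Bigl(C\,\frac{H(z)+H(z')}{\gamma T}+C\,\frac{|x-x'|^2}{\gamma T^3}\Bigr)\Pt^*_T\psi(z');
\end{equation}
see Corollary~\ref{cor:harnack}. Unlike the coupling inequalities of \cite{GW,ACZ,HaN}, this one depends on $d$ and has a time lag, but it involves no derivative of $U$.

In the setting of \cite{LL} (a convex potential with $\min U=0$, LSI constant $\rho$, and a Hessian growth condition whose constant plays no role), with $\gamma=\sqrt\rho$, we also obtain relaxation from a point to the Gibbs measure $\mu$. By Corollary~\ref{cor:cold}, the R\'enyi divergence of any order $q>1$ satisfies
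\begin{equation}\label{eq:cold}
\Ren_q\bigl(k_t(z,\cdot)\mid\mu\bigr)\le Cq\,\e^{-c\sqrt\rho\,t}\bigl(d+H(z)\bigr),\qquad t\ge\rho^{-1/2}.
\end{equation}

\subsection*{Implications and discussion}
Uniformity in the potential changes the exponents. For $U=0$ and fixed $T$, the kernel grows like $\gamma^{-d}$ as $\gamma\to0$. A particle at the tip of a smoothed cone attains the larger power $\gamma^{-3d/2}$ in \eqref{eq:intro-two}; see Proposition~\ref{prop:cone}.

The small-time behavior changes as well. Let $d\ge2$ and $\gamma=1$. Let $\mathsf p(t)$ be the supremum of $k_t(z,z')/\mu(z')$ over all smooth $U$ with $\nabla^2U\succeq\Id$ and $\min U=0$, all $z$ with $H(z)\le1$, and all $z'$. Proposition~\ref{prop:gallery} shows that
\begin{equation}\label{eq:anomalous}
c_d\,t^{-(5d-1)/2}\le\mathsf p(t)\le C^d\,t^{-5d/2},\qquad0<t\le c_d .
\end{equation}
Thus $\mathsf p(t)$ is finite, but it is not $O(t^{-2d})$. The lower bound comes from a whispering gallery, in which the centrifugal force presses a beam against a sharply curved wall.

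Some points remain open. We do not close the gap $t^{-1/2}$ in \eqref{eq:anomalous}, and we do not know whether $(2d)^{-Cd}$ can be replaced by $C^{-d}$ in \eqref{eq:intro-two}. The two sides of \eqref{eq:intro-two} do not match when $E\gg d\gamma T$, a regime in which the kernel depends on the individual Hamiltonian trajectories. Finally, although our constants stay fixed along smooth approximations of hard convex walls, we treat only smooth potentials and do not construct the reflected processes.

\section{Setting and preliminaries}\label{sec:setting}

The generator of \eqref{eq:sde} is $\La+\gamma\Ls$, where $\Ls=\Delta_v-v\cdot\nabla_v$. For smooth $U\ge0$, the bound $(\La+\gamma\Ls)H\le\gamma d$ rules out explosion, and $k_t(z,z')$ is smooth by H\"ormander's theorem.

When $\cZ=\int\e^{-H}\ud z$ is finite, we write $\mu=\e^{-H}/\cZ$ for the Gibbs measure and $\mu_x$ for its spatial marginal, identifying measures with their Lebesgue densities. With $\bar z=(x,-v)$, detailed balance reads
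\begin{equation}\label{eq:db}
\e^{-H(z)}k_t(z,z')=\e^{-H(z')}k_t(\bar z',\bar z).
\end{equation}
The density semigroup $\Pt_t=\e^{t(-\La+\gamma\Ls)}$ of \cite{LL} is the $L^2(\mu)$-adjoint of $\Pt_t^*$. By \eqref{eq:db}, it is conjugate to $\Pt_t^*$ under $z\mapsto\bar z$.

The substitution $(t,x,v)\mapsto(t/T,(x-x_0)/T,v)$ turns \eqref{eq:sde} into the same equation with potential $U(x_0+T\,\cdot)$ and friction $\gamma T$. In \eqref{eq:path} it replaces $A$ by $TA$. It preserves $\cE_T$ and the product of a density with a volume. In the proofs of the three main theorems we may therefore assume that
\begin{equation}\label{eq:norm}
T=1,\qquad x_0=0,\qquad U\ge0,\qquad\nabla^2U\succeq-\Id,\qquad\gamma\le1,
\end{equation}
and we then abbreviate $\cE=\cE_1$ and $\cB(E)=\cB_1(0,E)$.

Call $U$ \emph{regular} if its derivatives of each order $\ge2$ are bounded and $\liminf_{|x|\to\infty}U(x)/|x|^2>0$. The next lemma reduces the kernel bounds to this class.

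\begin{lemma}[Localization]\label{lem:local}
Under \eqref{eq:norm}, there are regular potentials $U_j$ satisfying \eqref{eq:norm} with $U_j=U$ on $\{|x|\le j\}$. For each $z$, their kernels satisfy $k^{(j)}_1(z,\cdot)\to k_1(z,\cdot)$ in $L^1$. Their energy balls of level $E$ equal $\cB(E)$ once $j^2\ge2E$.
\end{lemma}

\begin{proof}
Let $\chi\ge0$ be smooth and convex on $\RR$, with $\chi(a)=0$ for $a\le-1$ and $\chi(a)=a$ for $a\ge1$. Let $Q=\lambda(|x|^2-(j+1)^2)$, with $\lambda$ so large that $Q\le U-1$ for $|x|\le j$ and $Q\ge U+1$ for $j+2\le|x|\le j+3$. Set $U_j=U+\chi(Q-U)$ for $|x|\le j+3$, and $U_j=Q$ elsewhere. This function is smooth, nonnegative and regular. Since $0\le\chi'\le1$ and $\chi''\ge0$, on $\{|x|\le j+3\}$ we have
\[
\nabla^2U_j\succeq(1-\chi')\nabla^2U+\chi'\nabla^2Q\succeq-\Id .
\]
The processes with potentials $U$ and $U_j$ agree until $|X|$ reaches $j$, so non-explosion gives convergence in total variation. Finally, for any nonnegative potential, the energy ball of level $E$ lies in $\{|x|^2\le2E\}$.
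\end{proof}

We also need two standard facts about log-concave measures. Set
\[
r(x)^2=\frac1d\int|y-x|^2\mu_x(y)\ud y .
\]
As in \cite{LL}, $\mu_x$ has LSI constant $\rho$ if $\KL(g\mu_x\mid\mu_x)\le(2\rho)^{-1}\int|\nabla g|^2/g\ud\mu_x$ for all probability densities $g$ relative to $\mu_x$.

\begin{lemma}\label{lem:convex}
Let $U$ be convex, with $\min U=0$ and $\cZ<\infty$. Then $\int H\ud\mu\le3d/2$. If $\mu_x$ has LSI constant $\rho$, then also $\rho\,r(x)^2\le6+4U(x)/d$.
\end{lemma}

\begin{proof}
If $U(x_*)=0$ and $0<\lambda<1$, then $U(x_*+\lambda(x-x_*))\le\lambda U(x)$, so $\int\e^{-\lambda U}\le\lambda^{-d}\int\e^{-U}$. Jensen's inequality gives $(1-\lambda)\int U\ud\mu_x\le d\log(1/\lambda)$. Letting $\lambda\uparrow1$ yields $\int U\ud\mu_x\le d$ and the first claim.

For the second, let $\nu$ be the image of $\mu_x$ under $y\mapsto(x+y)/2$. By convexity,
\[
\KL(\nu\mid\mu_x)=d\log2+\int\bigl[U(\tfrac{x+y}2)-U(y)\bigr]\mu_x(y)\ud y\le d\log2+\tfrac12U(x).
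\]
Moreover, $W_2(\nu,\mu_x)\ge W_2(\mu_x,\delta_x)-W_2(\nu,\delta_x)=\frac12\sqrt d\,r(x)$. We conclude by Talagrand's inequality $W_2^2(\nu,\mu_x)\le(2/\rho)\KL(\nu\mid\mu_x)$, which follows from the LSI \cite{OV}.
\end{proof}

Recall that $\Ren_q(\nu\mid\mu)=(q-1)^{-1}\log\int(\nu/\mu)^q\ud\mu$ lies between $\KL(\nu\mid\mu)$ and $\log\sup(\nu/\mu)$ for $q>1$. The following is the only result that we import from \cite{LL}. It is not used in Theorems~\ref{thm:st} and~\ref{thm:upper}.

\begin{theorem}[{\cite[Corollary 5.5]{LL}}]\label{thm:LL}
Let $U$ be smooth and convex, with $|\nabla^2U|\le C_U(1+|\nabla U|)$ for some $C_U<\infty$. Suppose that $\mu_x$ has LSI constant $\rho$, and let $\gamma=\sqrt\rho$. Then the law $\nu_t$ of \eqref{eq:sde} satisfies
\[
\Ren_q(\nu_t\mid\mu)\le Cq\,\e^{-c\sqrt\rho\,t}\Ren_q(\nu_0\mid\mu),\qquad q>1,\quad t\ge0,
\]
with universal constants $C$ and $c$.
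\end{theorem}

\section{Space-time entropy--energy inequality}\label{sec:st}

\begin{definition}[Regular path]\label{def:path}
A smooth solution $(f,A)$ of \eqref{eq:path} on $[0,T]\times\RR^{2d}$ is a \emph{regular path} if each $f_t$ is a positive probability density and the following hold uniformly in $t$: $f$ decays exponentially in $z$, while $\nabla U$, $\log f$, $A$, and the first derivatives of $\log f$ and $A$ grow at most polynomially.
\end{definition}

These conditions serve only to justify integration by parts. They give, for smooth $\zeta(t,z)$ with $\zeta$ and its first derivatives of polynomial growth,
\begin{equation}\label{eq:weak}
\frac{\ud}{\ud t}\av{\zeta}_t=\av{(\partial_t+\La)\zeta+A\cdot\nabla_v\zeta}_t .
\end{equation}
A bridge between two points has infinite Fisher information and infinite action. We therefore prove \eqref{eq:intro-st} in a stronger form, with a weight that vanishes at both ends of the time interval.

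\begin{theorem}[Space-time entropy--energy inequality]\label{thm:st}
Let $U\ge0$ be smooth with $\nabla^2U\succeq-T^{-2}\Id$, let $x_0\in\RR^d$, and let $(f,A)$ be a regular path. With $w(t)=\frac tT(1-\frac tT)$, let
\[
\cI=\frac1T\int_0^Tw\,\av{|\nabla_v\log f|^2}_t\ud t,\qquad
M\ge\frac1T\int_0^T\av{\cE_T+T^2w|A|^2}_t\ud t .
\]
Then
\begin{equation}\label{eq:st}
\frac1T\int_0^T\av{\log f}_t\ud t+\log|\cB_T(x_0,M)|\le\frac{3d}2\log\frac{CM\cI}{d^2}.
\end{equation}
\end{theorem}

\begin{proof}
We take $T=1$ and $x_0=0$. Let $n(t,x)=\int f\ud v$, and let $\Sigma(t,x)$ be the covariance matrix of the conditional velocity density $f/n$. Set
\[
\mathsf h_x=\int_0^1\av{\log n}_t\ud t,\qquad
\mathsf h_v=\int_0^1\av{\log(f/n)}_t\ud t,\qquad
\mathsf s=\int_0^1\av{\log\det\Sigma}_t\ud t .
\]
The first term of \eqref{eq:st} is $\mathsf h_x+\mathsf h_v$, and both integrals converge absolutely by the decay of $f$.

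\medskip
\noindent\emph{Step 1: The velocity fibers.}
Gaussian densities minimize $\int h\log h$ for a given covariance. Applying this to $f/n$ and integrating gives
\begin{equation}\label{eq:maxent}
-\mathsf s\le2\mathsf h_v+d\log(2\pi\e).
\end{equation}
The same pointwise bound, together with $\log\det\Sigma\le\tr\Sigma$, shows that $\mathsf s$ converges absolutely. Next we apply \eqref{eq:stam} to $f/n$, and then Jensen's inequality for the probability measure $n\ud t\ud x$. Since $\int_0^1\log w\ud t=-2$, we obtain
\begin{equation}\label{eq:hv}
\mathsf h_v\le\frac d2\log\frac{\e^2\cI}{2\pi\e d}.
\end{equation}

\medskip
\noindent\emph{Step 2: Transport in space-time.}
On the slab $(0,1)\times\RR^d$, consider the positive definite tensor
\[
S(t,x)=\int(1,v)\otimes(1,v)\,f\ud v .
\]
It is $C^1$, and it decays exponentially in $x$ together with its first derivatives. The Schur complement formula and the first two velocity moments of \eqref{eq:path} give
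\begin{equation}\label{eq:S}
\det S=n^{d+1}\det\Sigma,\qquad\Div_{t,x}S=\Bigl(0,\int(A-\nabla U)f\ud v\Bigr).
\end{equation}

Let $K=\{y\in\RR^d:U(y)+|y|^2/2\le M\}$. This set is compact and convex, and it has nonempty interior because $M>\min\cE$. By the theorems of Brenier \cite{Brenier} and McCann \cite[Theorem 4.4]{McCann}, there is a convex function $\Phi$ on the slab whose gradient pushes $n\ud t\ud x$ to the uniform law on $[-M,M]\times K$, and whose Alexandrov Hessian satisfies
\begin{equation}\label{eq:MA}
\det\nabla^2\Phi=2M|K|\,n\qquad\text{a.e.}
\end{equation}
Write $\nabla\Phi=(\tau,y)$, so that $|\tau|\le M$ and $y\in K$ almost everywhere. In particular, $\Phi$ is Lipschitz and extends to a Lipschitz convex function on $\RR^{1+d}$.

The mollifications $\Phi_\delta$ are convex and uniformly Lipschitz, and $\nabla\Phi_\delta\to\nabla\Phi$ and $\nabla^2\Phi_\delta\to\nabla^2\Phi$ almost everywhere. Integrating $w\tr(S\nabla^2\Phi_\delta)\ge0$ by parts produces no boundary terms, since $w(0)=w(1)=0$. By Fatou's lemma and dominated convergence,
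\[
\iint w\tr(S\nabla^2\Phi)\ud t\ud x\le J:=-\iint\Div_{t,x}(wS)\cdot\nabla\Phi\ud t\ud x .
\]
The arithmetic-geometric mean inequality, \eqref{eq:S} and \eqref{eq:MA} give
\[
\tr(S\nabla^2\Phi)\ge(d+1)\,n\,\bigl(2M|K|\,n\det\Sigma\bigr)^{1/(d+1)}.
\]
Hence, by Jensen's inequality for $n\ud t\ud x$,
\begin{equation}\label{eq:serre}
\mathsf h_x+\mathsf s+\log(2M|K|)\le(d+1)\log\frac{\e^2J}{d+1}.
\end{equation}

\medskip
\noindent\emph{Step 3: Elimination of the force.}
By \eqref{eq:S},
\[
J=\int_0^1\bigl\langle-w'(\tau+v\cdot y)+w(\nabla U-A)\cdot y\bigr\rangle_t\ud t .
\]
Taking $\zeta=w\,x\cdot v$ in \eqref{eq:weak} gives the virial identity
\[
0=\int_0^1\bigl\langle w'\,x\cdot v+w|v|^2+w\,x\cdot(A-\nabla U)\bigr\rangle_t\ud t .
\]
Adding the two, we find
\begin{equation}\label{eq:J}
J=\int_0^1\bigl\langle-w'\tau+w'\,v\cdot(x-y)+w|v|^2+wA\cdot(x-y)+w\nabla U(x)\cdot(y-x)\bigr\rangle_t\ud t .
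\end{equation}
Since $\nabla^2U\succeq-\Id$, $U\ge0$ and $y\in K$, we have
\[
\nabla U(x)\cdot(y-x)\le U(y)-U(x)+\tfrac12|x-y|^2\le M+\tfrac12|x-y|^2 .
\]
Also $|y|^2\le2M$. The space-time means of $|v|^2$, $|x-y|^2$ and $w|A|^2$ are therefore at most $2M$, $8M$ and $M$, respectively. Using $|w'|\le1$, $w\le1/4$ and the Cauchy--Schwarz inequality, we bound the five terms of \eqref{eq:J} in order:
\[
J\le M+4M+\tfrac12M+\sqrt2M+\tfrac54M\le9M .
\]

\medskip
\noindent\emph{Step 4: Conclusion.}
Inequality \eqref{eq:serre} now gives $\mathsf h_x+\mathsf s+\log|K|\le d\log(CM/d)$. By \eqref{eq:maxent} and \eqref{eq:hv},
\[
\mathsf h_x+\mathsf h_v+\log|K|\le3\mathsf h_v+d\log\frac{CM}d\le\frac{3d}2\log\frac{C\cI}d+d\log\frac{CM}d .
\]
Finally, $\cB(M)\subset K\times\{|v|^2\le2M\}$, so $|\cB(M)|\le|K|\,(4\pi\e M/d)^{d/2}$. This proves \eqref{eq:st}.
\end{proof}

\section{The weighted interpolation estimate}\label{sec:interp}

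In this section $U$ is regular and \eqref{eq:norm} holds. We use the forward/backward interpolation of \cite[Section 4]{LL}, written for Lebesgue densities. The change from \cite{LL} is that the forward and backward dissipations receive the weights $t$ and $1-t$, which is the choice suited to an $L^1$-to-$L^\infty$ bound.

Let $\varphi_0$ be a probability density and $\psi_1$ a function such that each of $\varphi_0/\mu$ and $\psi_1$ is the sum of a positive constant and a nonnegative $C_c^\infty$ function. Define
\begin{equation}\label{eq:interp}
\varphi_t=\mu\,\Pt_t(\varphi_0/\mu),\qquad\psi_t=\Pt^*_{1-t}\psi_1,\qquad f_t=\frac{\varphi_t\psi_t}Z,\qquad Z=\int\varphi_1\psi_1\ud z .
\end{equation}
Thus $\varphi_t$ is the law of \eqref{eq:sde} started from $\varphi_0$, and each $f_t$ has mass one. Let $\alpha=\nabla_v\log\varphi$ and $\beta=\nabla_v\log\psi$. The Kolmogorov equations
\begin{equation}\label{eq:kolm}
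(\partial_t+\La)\varphi=\gamma\divg_v(\nabla_v\varphi+v\varphi),\qquad(\partial_t+\La)\psi=-\gamma\Ls\psi
\end{equation}
show that $f$ solves \eqref{eq:path} with
\[
A=\gamma(\beta-\alpha-v),\qquad\nabla_v\log f=\alpha+\beta .
\]
The functions $\varphi_t/\mu$ and $\psi_t$ lie between two positive constants. Their $z$-derivatives of each order are bounded for $t\in[0,1]$, as one sees by differentiating the stochastic flow, whose drift has bounded derivatives. Together with \eqref{eq:kolm}, this shows that $(f,A)$ is a regular path. Set
\[
\cD=\gamma\int_0^1\bigl\langle t|\alpha|^2+(1-t)|\beta|^2\bigr\rangle_t\ud t,\qquad\mathsf e(t)=\av{\cE}_t .
\]

\begin{lemma}\label{lem:interp}
With $w$ and $\cI$ as in Theorem~\ref{thm:st}, we have
\begin{gather}
\av{\log\varphi_1}_1\le\int_0^1\av{\log f}_t\ud t+\frac d2-\cD,\label{eq:closure}\\
\max_{[0,1]}\mathsf e\le\e^5\bigl(\min_{[0,1]}\mathsf e+\gamma d+\gamma\cD\bigr),\label{eq:energy}\\
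\cI\le\cD/\gamma,\qquad\int_0^1w\av{|A|^2}_t\ud t\le2\gamma\cD+\max_{[0,1]}\mathsf e .\label{eq:costs}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:kolm},
\begin{align*}
(\partial_t+\La)\log\varphi&=\gamma(\divg_v\alpha+|\alpha|^2+v\cdot\alpha+d),\\
(\partial_t+\La)\log\psi&=-\gamma(\divg_v\beta+|\beta|^2-v\cdot\beta).
\end{align*}
We insert these in \eqref{eq:weak} and use $\av{\divg_vF}_t=-\av{F\cdot(\alpha+\beta)}_t$ to get
\[
\frac{\ud}{\ud t}\av{\log\varphi}_t=\gamma d-\gamma\av{|\alpha|^2}_t,\qquad
\frac{\ud}{\ud t}\av{\log\psi}_t=\gamma\av{|\beta|^2}_t .
\]
Now integrate the derivative of $t\av{\log\varphi}_t-(1-t)\av{\log\psi}_t$ over $[0,1]$. Since $\log\varphi+\log\psi=\log f+\log Z$, the result is
\[
\av{\log\varphi_1}_1+\av{\log\psi_0}_0=\int_0^1\av{\log f}_t\ud t+\log Z+\frac{\gamma d}2-\cD .
\]
Jensen's inequality for the probability density $\varphi_0$ gives $\av{\log\psi_0}_0=Z^{-1}\int\varphi_0\psi_0\log\psi_0\ge\log Z$. This proves \eqref{eq:closure}.

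Next, \eqref{eq:weak} gives $\mathsf e'=\av{x\cdot v-\gamma|v|^2+\gamma v\cdot(\beta-\alpha)}_t$. Because $\av{v\cdot(\alpha+\beta)}_t=-d$, the last term can be expressed through either $\alpha$ or $\beta$:
\[
\av{v\cdot(\beta-\alpha)}_t=d+2\av{v\cdot\beta}_t=-d-2\av{v\cdot\alpha}_t .
\]
Let $m(t)=\min\{\av{|\alpha|^2}_t,\av{|\beta|^2}_t\}$, so that $\gamma\int_0^1m\ud t\le\cD$. Using $|x\cdot v|\le\cE$ and $|v|^2\le2\cE$, we obtain
\[
|\mathsf e'|\le3\mathsf e+\gamma d+2\gamma\sqrt{2\mathsf em}\le5\mathsf e+\gamma d+\gamma^2m .
\]
Gr\"onwall's lemma, applied in both time directions, yields \eqref{eq:energy}.

Finally, \eqref{eq:costs} follows from $w|\alpha\pm\beta|^2\le t|\alpha|^2+(1-t)|\beta|^2$ and $w|A|^2\le2\gamma^2w|\beta-\alpha|^2+|v|^2/2$.
\end{proof}

\begin{proposition}\label{prop:interp}
If $E\ge\gamma d$ and $\min\{\mathsf e(0),\mathsf e(1)\}\le2E$, then
\begin{equation}\label{eq:interp-bound}
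\av{\log\varphi_1}_1+\log|\cB(2E)|\le\frac{3d}2\log\frac{CE}{\gamma d}-\frac{(\max\{\mathsf e(0),\mathsf e(1)\}-CE)_+}{C\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:energy} and $\gamma\le E/d$,
\begin{equation}\label{eq:emax}
\max_{[0,1]}\mathsf e\le C(E+\gamma\cD)\le CE(1+\cD/d).
\end{equation}
In view of \eqref{eq:costs}, Theorem~\ref{thm:st} applies with $M=CE(1+\cD/d)\ge2E$, and
\[
\frac{M\cI}{d^2}\le\frac{CE}{\gamma d}\Bigl(1+\frac\cD d\Bigr)^2 .
\]
Combining \eqref{eq:st} with \eqref{eq:closure}, we get
\[
\av{\log\varphi_1}_1+\log|\cB(2E)|\le\frac{3d}2\log\frac{CE}{\gamma d}+3d\log\Bigl(1+\frac\cD d\Bigr)-\cD .
\]
The last two terms add up to at most $Cd-\cD/2$. The first inequality in \eqref{eq:emax} bounds $\cD$ from below, and \eqref{eq:interp-bound} follows.
\end{proof}

\section{Heat kernel bounds}\label{sec:kernel}

\subsection{The upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
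Let Assumption~\ref{ass} hold, and let $x_0\in\RR^d$ and $E\ge d\gamma T$. If at least one of $z,z'$ belongs to $\cB_T(x_0,E)$, then
\begin{equation}\label{eq:upper}
k_T(z,z')\le\Bigl(\frac{CE}{d\gamma T}\Bigr)^{3d/2}\frac1{|\cB_T(x_0,2E)|}\exp\Bigl(-\frac{(\max\{\cE_T(z),\cE_T(z')\}-CE)_+}{C\gamma T}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:norm}. We prove \eqref{eq:upper} on the larger, open set where $\min\{\cE(z),\cE(z')\}<2E$.

Suppose first that $U$ is regular. We may assume that $k_1(z,z')>0$. Let $\phi,\chi\in C_c^\infty$ be probability densities supported in small balls about $z$ and $z'$, respectively. Let $\phi_1$ be the law at time $1$ of the process started from $\phi$. If the balls are small enough, then $Z_0=\int\phi_1\chi>0$, and $\cE<2E$ on the closure of one of them. In \eqref{eq:interp}, take
\[
\varphi_0=(1-\delta)\phi+\delta\mu,\qquad\psi_1=\chi+\delta,
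\]
so that $\varphi_1=(1-\delta)\phi_1+\delta\mu$. The densities $\varphi_0$ and $\varphi_1$ are bounded by a fixed multiple of $\mu$, so dominated convergence applies as $\delta\downarrow0$. It shows that $\mathsf e(0)$ and $\mathsf e(1)$ tend to averages of $\cE$ over the supports of $\phi$ and $\chi$, and that
\[
\av{\log\varphi_1}_1\longrightarrow\frac1{Z_0}\int\chi\,\phi_1\log\phi_1\ge\log Z_0,
\]
where the inequality is Jensen's. We pass to this limit in \eqref{eq:interp-bound} and then shrink the two balls. Since $Z_0\to k_1(z,z')$, we obtain \eqref{eq:upper}.

For general $U$ and fixed $z$, Lemma~\ref{lem:local} gives \eqref{eq:upper} for almost every $z'$ in the open set under consideration. Continuity extends it to every such $z'$.
\end{proof}

For convex confining potentials, the energy ball can be compared with the Gibbs measure. Let $p_t(z,z')=k_t(z,z')/\mu(z')$.

\begin{corollary}[Weighted ultracontractivity]\label{cor:ultra}
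Let $U$ be smooth and convex, with $\min U=0$ and $\cZ<\infty$. For $0<\gamma t\le1$ and every $z$,
\begin{equation}\label{eq:ultra}
\sup_{z'}p_t(z,z')\le\frac{C^d}{(\gamma t)^{3d/2}}\Bigl(1+\frac{r(x)}t\Bigr)^d\Bigl(1+\frac{H(z)}d\Bigr)^{3d/2}\e^{H(z)} .
\end{equation}
\end{corollary}

\begin{proof}
Take $T=t$, $x_0=x$ and $E=H(z)+d$. By \eqref{eq:db} and Theorem~\ref{thm:upper},
\[
p_t(z,z')=\cZ\,\e^{H(z)}k_t(\bar z',\bar z)\le\e^{H(z)}\Bigl(\frac{CE}{d\gamma t}\Bigr)^{3d/2}\frac{\cZ}{|\cB_t(x,2E)|}.
\]
Let $F=\{(y,u):H(y,u)\le6d,\ |y-x|^2\le4d\,r(x)^2\}$. Lemma~\ref{lem:convex} and Markov's inequality give $\mu(F)\ge1/2$, and hence $|F|\ge\cZ/2$. Put $\lambda=\frac16\min\{1,t/r(x)\}$. For $(y,u)\in F$, convexity gives
\[
\cE_t\bigl(x+\lambda(y-x),\,u/3\bigr)\le U(x)+\tfrac16H(y,u)+\tfrac d{18}\le2E .
\]
Therefore $|\cB_t(x,2E)|\ge(\lambda/3)^d\cZ/2$, which proves \eqref{eq:ultra}.
\end{proof}

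\begin{corollary}[Relaxation from a point]\label{cor:cold}
Under the hypotheses of Theorem~\ref{thm:LL}, with $\min U=0$, the estimate \eqref{eq:cold} holds for all $z$ and all $q>1$.
\end{corollary}

\begin{proof}
Let $t_0=\rho^{-1/2}$, so that $\gamma t_0=1$. By \eqref{eq:ultra} and Lemma~\ref{lem:convex},
\[
\Ren_q\bigl(k_{t_0}(z,\cdot)\mid\mu\bigr)\le\log\sup_{z'}p_{t_0}(z,z')\le C\bigl(d+H(z)\bigr).
\]
Now apply Theorem~\ref{thm:LL} on $[t_0,t]$.
\end{proof}

\subsection{The lower bound}
We first show that all kernels started in an energy ball dominate a fixed multiple of one reference density, up to an error of small mass. The feedback gains below grow like those in the shifted Girsanov method of \cite{ACZ}. There they force two trajectories to meet, which uses an upper Hessian bound. Here they only cool a single trajectory, and the loss of memory comes from Corollary~\ref{cor:cold}.

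\begin{lemma}[A common component]\label{lem:steer}
Let $U$ be regular and assume \eqref{eq:norm}. Let $E\ge\gamma d$ be such that $\cB(E)\ne\emptyset$. There are a probability density $\pi$, even in $v$, and a number $0<\Lambda\le C(E/\gamma+d\log2d)$ such that $\pi(\cB(2E))\ge9/10$ and
\begin{equation}\label{eq:common}
\int\bigl(\pi(\zeta)-\e^\Lambda k_{1/2}(z,\zeta)\bigr)_+\ud\zeta\le\frac1{10}\qquad\text{for all }z\in\cB(E).
\end{equation}
\end{lemma}

\begin{proof}
Let $y_0$ minimize the convex function $U(x)+|x|^2/2$, and set
\[
W(x)=U(x)+\tfrac12|x|^2-\min\cE,\qquad\xi=x-y_0 .
\]
Then $0\le W\le\xi\cdot\nabla W$ and $|y_0|^2\le2\min\cE\le2E$. Let $\Omega=C_*\log(2E/\gamma)$, where $C_*$ is a large universal constant fixed in Step 2. Since $E/\gamma\ge1$, we may assume that $\Omega\ge64$. Define
\[
\omega(t)=\frac{16}{\max\{\frac14-t,\,16/\Omega\}},\qquad0\le t\le\tfrac12 .
\]
Thus $\omega(0)=64$, $0\le\omega'\le\omega^2/16$ almost everywhere, and $\omega=\Omega$ on $[\frac14,\frac12]$. Starting from $z\in\cB(E)$, solve
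\begin{equation}\label{eq:trap}
\ud X=V\ud t,\qquad\ud V=-\bigl(\nabla W(X)+\omega^2(X-y_0)+\omega V\bigr)\ud t+\sqrt{2\gamma}\ud B,
\end{equation}
and let $\nu$ be the law at time $1/2$. This is \eqref{eq:sde} with the additional drift $u=-x-\omega^2\xi-(\omega-\gamma)v$.

\medskip
\noindent\emph{Step 1: The cost of the control.}
We use the usual Lyapunov function of a damped oscillator. Let
\[
L=W+\tfrac12|v|^2+\tfrac12\omega\,\xi\cdot v+\tfrac34\omega^2|\xi|^2,\qquad N=W+|v|^2+\omega^2|\xi|^2 .
\]
Then $N/4\le L\le N$, and the initial value $L_0$ is at most $CE$. By It\^o's formula, the drift of $L$ along \eqref{eq:trap} is
\[
\gamma d-\frac\omega2\bigl(\xi\cdot\nabla W+|v|^2+\omega^2|\xi|^2\bigr)+\frac{\omega'}\omega\Bigl(\frac12\omega\,\xi\cdot v+\frac32\omega^2|\xi|^2\Bigr)\le\gamma d-\frac38\omega N .
\]
It follows that $\EE N_t\le4(L_0+\gamma d)\le CE$ and that $\frac{\ud}{\ud t}(\omega\,\EE L_t)\le\gamma d\,\omega-\frac5{16}\omega^2\,\EE N_t$. Integrating the latter gives
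\[
\int_0^{1/2}\omega^2\,\EE N_t\ud t\le C(E+\gamma d\,\Omega).
\]
Moreover, $|u|^2\le C(E+\omega^2N)$. Both \eqref{eq:sde} and \eqref{eq:trap} have globally Lipschitz drifts, so Girsanov's theorem and the data processing inequality give
\begin{equation}\label{eq:girsanov}
\KL\bigl(\nu\mid k_{1/2}(z,\cdot)\bigr)\le\frac1{4\gamma}\int_0^{1/2}\EE|u_t|^2\ud t\le\Lambda_0:=C(E/\gamma+d\,\Omega).
\end{equation}

\medskip
\noindent\emph{Step 2: Equilibration in the trap.}
Let $\theta=\gamma/\Omega$. On $[\frac14,\frac12]$, use the variables
\[
\hat t=\Omega t,\qquad\hat x=\Omega\xi/\sqrt\theta,\qquad\hat v=v/\sqrt\theta .
\]
In these variables, \eqref{eq:trap} is \eqref{eq:sde} with friction $1$ and potential $\hat U=W/\theta+|\hat x|^2/2$, run for a time $\Omega/4\ge1$. This potential is $1$-strongly convex, with minimum zero and bounded Hessian. By the Bakry--\'Emery criterion \cite{BGL}, it satisfies the hypotheses of Corollary~\ref{cor:cold} with $\rho=1$. In the original variables, its Hamiltonian is
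\[
\hat H=\theta^{-1}\bigl(W+\tfrac12\Omega^2|\xi|^2+\tfrac12|v|^2\bigr)\le N/\theta .
\]
Let $\pi\propto\e^{-\hat H}$, which does not depend on $z$. By Corollary~\ref{cor:cold} with $q=2$ and the convexity of relative entropy,
\[
\KL(\nu\mid\pi)\le C\e^{-c\Omega}\bigl(d+\theta^{-1}\EE N_{1/4}\bigr)\le C\,\Omega\,\e^{-c\Omega}E/\gamma .
\]
These constants do not depend on $C_*$, so we can fix a universal $C_*$ for which the right-hand side is at most $1/200$. Pinsker's inequality then gives $\int(\pi-\nu)_+\le1/20$.

Also $\cE\le E+\theta\hat H$, and Lemma~\ref{lem:convex} gives $\int\theta\hat H\ud\pi\le3d\theta/2\le3E/128$. By Markov's inequality, $\pi(\cB(2E))\ge9/10$.

\medskip
\noindent\emph{Step 3: Conclusion.}
Write $k=k_{1/2}(z,\cdot)$ and set $\Lambda=20(\Lambda_0+1)$. Since $\int\nu(\log(\nu/k))_-\le1$, \eqref{eq:girsanov} and Markov's inequality give
\[
\int(\nu-\e^\Lambda k)_+\le\nu\bigl(\{\nu>\e^\Lambda k\}\bigr)\le\frac1{20}.
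\]
With Step 2, this proves \eqref{eq:common}. The bound on $\Lambda$ follows from $d\log(2E/\gamma)\le d\log2d+E/\gamma$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{ass} hold, and let $x_0\in\RR^d$ and $E\ge d\gamma T$. For $z\in\cB_T(x_0,E)$ and every $z'\in\RR^{2d}$,
\begin{equation}\label{eq:lower}
k_T(z,z')\ge\frac{(2d)^{-Cd}}{|\cB_T(x_0,2E)|}\exp\Bigl(-C\,\frac{E+\cE_T(z')}{\gamma T}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:norm}. By Lemma~\ref{lem:local} and continuity in $z'$, we may take $U$ regular. Apply Lemma~\ref{lem:steer} at the level $E'=E+\cE(z')$, for which $z,\bar z'\in\cB(E')$, and set
\[
m(\zeta)=\min\bigl\{\pi(\zeta),\ \e^\Lambda k_{1/2}(z,\zeta),\ \e^\Lambda k_{1/2}(\bar z',\bar\zeta)\bigr\}.
\]
Since $\pi$ is even in $v$, two applications of \eqref{eq:common} give $\int_{\cB(2E')}m\ge7/10$. By \eqref{eq:db} and $H\ge0$, we have $k_{1/2}(\zeta,z')\ge\e^{-E'}k_{1/2}(\bar z',\bar\zeta)$. The Chapman--Kolmogorov equation and the Cauchy--Schwarz inequality now yield
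\[
k_1(z,z')\ge\e^{-E'-2\Lambda}\int_{\cB(2E')}m^2\ge\frac{\e^{-E'-2\Lambda}}{4|\cB(2E')|}\ge\frac{(2d)^{-Cd}\e^{-CE'/\gamma}}{|\cB(2E')|}.
\]
By the convexity of $\cE$, the homothety with center $z$ and ratio $E/(2E')$ maps $\cB(2E')$ into $\cB(2E)$. Since $d/E\le1/\gamma$, it follows that
\[
|\cB(2E')|\le(2E'/E)^{2d}|\cB(2E)|\le\e^{4E'/\gamma}|\cB(2E)|,
\]
which proves \eqref{eq:lower}.
\end{proof}

As in the parabolic theory \cite{FS}, the two kernel bounds imply a Harnack inequality.

\begin{corollary}[Harnack inequality]\label{cor:harnack}
There is a universal $\eps\in(0,1)$ such that, under Assumption~\ref{ass}, the inequality \eqref{eq:harnack} holds for all measurable $\psi\ge0$ and all $z,z'\in\RR^{2d}$.
\end{corollary}

\begin{proof}
Let $C_0>1$ be a constant for which both \eqref{eq:upper} and \eqref{eq:lower} hold, and put $\eps=C_0^{-2}$. Take $x_0=x$ and $E=H(z)+\cE_T(z')+d\gamma T$. Since $\cE_T\le\cE_{\eps T}\le\eps^{-2}\cE_T$, we have $\cB_T(x,2E)\subset\cB_{\eps T}(x,2E/\eps^2)$.

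Assumption~\ref{ass} also holds at time $\eps T$. We apply \eqref{eq:upper} at that time and at the level $E/\eps^2$, and use $a^{3d/2}\le\e^{3da/2}$. For every $\zeta$, this gives the first inequality in
\[
k_{\eps T}(z,\zeta)\le\frac1{|\cB_T(x,2E)|}\exp\Bigl(\frac{CE-C_0\,\cE_T(\zeta)}{\gamma T}\Bigr)\le(2d)^{C_0d}\,\e^{(C+C_0)E/(\gamma T)}\,k_T(z',\zeta).
\]
The second is \eqref{eq:lower} for the starting point $z'\in\cB_T(x,E)$. Integrating against $\psi(\zeta)$ proves \eqref{eq:harnack}.
\end{proof}

\section{Sharpness of the exponents}\label{sec:sharp}

The first example shows that the power $3d/2$ cannot be lowered in \eqref{eq:upper} or in the factor $(\gamma t)^{-3d/2}$ of \eqref{eq:ultra}, even if the constants are allowed to depend arbitrarily on $d$.

\begin{proposition}[The cone]\label{prop:cone}
Let $d\ge1$, $0<\gamma\le1$ and $U(x)=\sqrt{\gamma^2+|x|^2}-\gamma$. Then $|\cB_1(0,2d)|\ge c_d$, $\cZ\ge c_d$ and $r(0)\le C_d$, while
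\[
\sup_{z'}k_1(0,z')\ge c_d\,\gamma^{-3d/2}.
\]
\end{proposition}

\begin{proof}
The first three bounds follow from $|x|-\gamma\le U\le|x|$. For the process started at the origin, $\EE H(X_1,V_1)\le\gamma d$. With probability at least $1/2$, we therefore have $|X_1|\le3\gamma d$ and $|V_1|^2\le4\gamma d$. These conditions define a set of volume $C_d\gamma^{3d/2}$.
\end{proof}

\begin{proposition}[The whispering gallery]\label{prop:gallery}
For $d\ge2$ and $\gamma=1$, the estimate \eqref{eq:anomalous} holds.
\end{proposition}

\begin{proof}
If $\nabla^2U\succeq\Id$, then $\mu_x$ has LSI constant $1$. Lemma~\ref{lem:convex} gives $r(x)\le C$ when $H(z)\le1$, and the upper bound follows from \eqref{eq:ultra}. For the lower bound, fix $t$ sufficiently small in terms of $d$.

\medskip
\noindent\emph{Step 1: The potential.}
Write $x=(x_1,x_2,y)$ with $y\in\RR^{d-2}$, and let $(R,\vartheta)$ be the polar coordinates of $(x_1,x_2)$. The function
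\[
\sigma(x)=\max_{|\phi|\le1}\,(x_1\cos\phi+x_2\sin\phi)
\]
is convex and $1$-Lipschitz. It equals $R$ when $|\vartheta|\le1$, and it is negative at $-e_1$. Let $\ell=4t$, let $\eta$ be a radial mollifier supported in the ball of radius $t^3$, and set
\[
U_0=\frac4\ell\,\bigl(\sigma+|y|-\ell\bigr)_+,\qquad U=\frac12|x|^2+U_0*\eta .
\]
Then $U$ is smooth, $\nabla^2U\succeq\Id$, and $\min U=U(0)=0$. Convexity and the Lipschitz bound on $U_0$ give $U_0\le U_0*\eta\le U_0+2t^2$. The function $U_0$ vanishes on the cone $\{\sigma+|y|\le0\}$, which has nonempty interior and does not depend on $t$. Hence $\cZ\ge c_d$. We start the process at $z=(\ell e_1,e_2)$. Since $U(\ell e_1)\le10t^2\le t$, we have $H(z)\le1$.

\medskip
\noindent\emph{Step 2: The energy in a rotating frame.}
In the region $\mathcal R=\{\ell/2<R<2\ell,\ |\vartheta|<1/2\}$, the potential $U$ does not depend on $\vartheta$. Let $b(x)=\ell^{-1}(-x_2,x_1,0)$ and
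\[
G=H-b\cdot v+\frac12=\frac12|v-b|^2+U+\frac12\Bigl(1-\frac{R^2}{\ell^2}\Bigr).
\]
Then $G(z)=U(\ell e_1)\le t$. For $x\in\mathcal R$, conservation of energy and angular momentum gives $\La G=0$, and
\[
\Ls G=d-v\cdot(v-b)\le d+\tfrac14|b|^2\le d+1 .
\]
For $a\in[-\frac12,1]$ and $a'\ge0$ we have $4(a+a')_+-a-a^2/2\ge(|a|+a')/4$, as one checks separately for $a\ge0$ and $a<0$. Taking $a=R/\ell-1$ and $a'=|y|/\ell$, we obtain
\begin{equation}\label{eq:G}
G\ge\frac12|v-b|^2+\frac{|R-\ell|+|y|}{4\ell}\qquad\text{for }x\in\overline{\mathcal R}.
\end{equation}

\medskip
\noindent\emph{Step 3: Confinement of the beam.}
Let $\tau$ be the minimum of $t$ and the exit time of $X$ from $\mathcal R$. The process $G(X_{s\wedge\tau},V_{s\wedge\tau})+(d+1)(t-s\wedge\tau)$ is a nonnegative supermartingale with initial value at most $(d+2)t$. By the maximal inequality, with probability at least $1/2$ we have $G\le2(d+2)t$ on $[0,\tau]$.

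On this event, \eqref{eq:G} and the bound $|\dot\vartheta-1/\ell|\le|V-b(X)|/R$ give, for $s\le\tau$,
\begin{equation}\label{eq:beam}
|V_s-b(X_s)|\le C_d\,t^{1/2},\qquad|R_s-\ell|+|y_s|\le C_d\,t^2,\qquad|\vartheta_s-s/\ell|\le C_d\,t^{1/2}.
\end{equation}
Since $s/\ell\le1/4$ and $t$ is small, these bounds keep $X_\tau$ inside $\mathcal R$, so $\tau=t$. The volume element is $R\ud R\ud\vartheta\ud y\ud v$. The set defined by \eqref{eq:beam} at $s=t$ therefore has volume at most
\[
C_d\;t\cdot t^2\cdot t^{1/2}\cdot t^{2(d-2)}\cdot t^{d/2}=C_d\,t^{(5d-1)/2}.
\]
It carries at least half of the mass of $k_t(z,\cdot)$. Since $p_t\ge\cZ\,k_t$, the lower bound in \eqref{eq:anomalous} follows.
\end{proof}

\end{document}
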